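\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\bbR}{\mathbb{R}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\aux}{\mathrm{aux}}
\newcommand{\rf}{\mathrm{ref}}

\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{A Short Proof of Feasibility and Convergence for Consistency
Constraint-Based Distributed MPC, with a Corrected Stability Statement}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the main theorem of Wiltz, Chen and Dimarogonas on distributed
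model predictive control (DMPC) of undisturbed, dynamically decoupled
systems with coupled state constraints. Under their hypotheses, namely a
feasible initialization and the usual terminal conditions, one induction
gives recursive feasibility and convergence. The proof treats the executed
past and the prediction as a single path whose cost never increases, and it
uses no Lyapunov theorem. The remaining claim of the original theorem,
Lyapunov stability, is false under these hypotheses alone, as two scalar
examples show. It follows from the same induction if the optimal cost at the
initial time tends to zero as the initial state approaches the target. For
regular terminal sets and costs, this condition is also necessary for
stability of states and inputs under all permitted reference updates.
\end{abstract}

\section{INTRODUCTION}

Distributed model predictive control (DMPC) replaces one large optimal
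control problem by local problems that are coordinated through
communication; see \cite{mueller} for a survey. Coupled state constraints
make this difficult, because two plans that are harmless separately may be
incompatible. Sequential schemes such as \cite{richards} let the subsystems
take turns. Schemes with consistency constraints such as \cite{farina}
confine each subsystem to a tube around an announced reference, so that all
can optimize at once. Recent contract-based schemes \cite{bodmer,geurts}
follow a related principle.

Wiltz, Chen and Dimarogonas \cite{wiltz} proposed a scheme in which the
references may be revised at every time-step, and extended it to disturbed
systems in \cite{wiltzrobust}. The main result of \cite{wiltz}, its
Theorem~2, asserts recursive feasibility, convergence and asymptotic
stability. Feasibility is proved there by building shifted candidate
trajectories and checking the constraints in turn. For the other two claims,
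it is sketched that the optimal cost is a Lyapunov function, and
\cite[Theorem~2.19]{gruene} is invoked. However, the optimal cost depends on
the references as well as on the state, and the upper bound required of a
Lyapunov function is not established. In suboptimal MPC, where the
controller also has memory, the Lyapunov argument is completed with an
extended state, a difference inclusion and three comparison functions
\cite{allan}.

In this paper, we avoid these constructions. We join each prediction to the
part of the trajectory that has already been executed. One round of the
algorithm then lengthens this path by a step and optimizes its last $N$
inputs, and neither operation raises its cost. This gives recursive
feasibility and convergence under the hypotheses of \cite{wiltz}, with no
appeal to other results.

The stability claim has to be corrected, since it is false as printed. An
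initial reference that makes a detour can force the system away from the
target even if it starts there. We prove stability under the condition that
the optimal cost at the initial time vanishes as the initial state
approaches the target. This condition follows from the upper bound that the
sketch in \cite{wiltz} needs, so every case in which that sketch is valid is
covered.

The ideas we combine are known. Appending the terminal controller is
classical \cite{chen,mayne}. Comparing complete trajectories, past included,
is how Bertsekas analyzes constrained rollout over a finite horizon
\cite{bertsekas}. Bounds on the closed-loop cost by the first optimal cost
appear, e.g., in \cite{rantzer}. That stability requires a cheap initial
guess near the target is known from suboptimal MPC
\cite{scokaert,pannocchia,allan}. Our contribution is the resulting short
and complete proof for the scheme of \cite{wiltz}, together with the
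correction of its stability statement.

Section~\ref{sec:problem} fixes the setting. Section~\ref{sec:main} recalls
the algorithm and proves its guarantees. Section~\ref{sec:examples} contains
the counterexamples, and Section~\ref{sec:conclusion} concludes.

\paragraph*{Notation}
We write $\|\cdot\|$ for the Euclidean norm and $\oplus$ for Minkowski
addition. Vector inequalities are componentwise. The argument $[\kappa|k]$
marks a quantity for time $\kappa$ computed at time $k$. The initial time is
$0$. Limits as $x\to\xi$ include the point $x=\xi$.

\section{Problem Formulation}\label{sec:problem}

\subsection{System Dynamics and Constraints}

The setting is that of \cite{wiltz}. Each subsystem $i$ in a finite set
$\calV$ evolves by
\begin{equation}\label{eq:dyn}
x_i[k+1]=f_i(x_i[k],u_i[k]),\qquad x_i[0]=x_{0,i},
\end{equation}
with state $x_i\in\bbR^{n_i}$ and input
$u_i\in\calU_i\subseteq\bbR^{m_i}$. Stacked vectors carry no subsystem
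index. The state constraints are
\begin{equation}\label{eq:con}
h_i(x_i)\le 0,\qquad c_{ij}(x_i,x_j)\le 0\quad(j\in\calN_i),
\end{equation}
with continuous $h_i$ and $c_{ij}$. We call a family of sets
$(\calS_i)_{i\in\calV}$ \emph{safe} if $h_i\le0$ on $\calS_i$ and
$c_{ij}\le0$ on $\calS_i\times\calS_j$ for all $i\in\calV$ and
$j\in\calN_i$.

\subsection{Network Topology}

Subsystem $i$ exchanges data with its neighbors $j\in\calN_i$. The coupling
is symmetric: $j\in\calN_i$ implies $i\in\calN_j$ and
$c_{ij}(x_i,x_j)=c_{ji}(x_j,x_i)$.

\subsection{Control Objective}

The target $\xi$ satisfies \eqref{eq:con} and
$\xi_i=f_i(\xi_i,u_{\xi_i})$ with $u_{\xi_i}\in\calU_i$. The algorithm below
leaves some choices open, so one initial state can lead to several
closed-loop trajectories, which we call \emph{runs}. The target is
\emph{asymptotically stable} on a set $Y$ if every run starting in $Y$
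converges to $\xi$ and, for each $\varepsilon>0$, there is $\delta>0$ such
that every run with $x_0\in Y$ and $\|x_0-\xi\|<\delta$ satisfies
$\|x[k]-\xi\|<\varepsilon$ for all $k$. If $\xi\in Y$, this makes $\xi$ an
equilibrium of the closed loop.

\section{Main Results}\label{sec:main}

Sections~\ref{sub:local} and~\ref{sub:alg} restate the scheme and the
assumptions of \cite{wiltz}. The proof is in Section~\ref{sub:guarantees}.

\subsection{Local Optimization Problems}\label{sub:local}

The stage cost of subsystem $i$ is
\[
l_i(z,v)=(z-\xi_i)^TQ_i(z-\xi_i)+(v-u_{\xi_i})^TR_i(v-u_{\xi_i}),
\]
where $Q_i$ and $R_i$ are symmetric and positive definite. Let $\lambda>0$
be the smallest eigenvalue among all these matrices. Reference states and a
closed neighborhood $\calC_i$ of the origin define the \emph{tubes}
\[
\calT_i[\kappa|k]:=x_i^{\rf}[\kappa|k]\oplus\calC_i .
\]
Given a horizon $N\ge1$, a terminal set $\calX_i^f$ and a terminal cost
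$J_i^f:\calX_i^f\to\bbR_{\ge0}$, subsystem $i$ minimizes at time $k$
\begin{equation}\label{eq:cost}
\sum_{\kappa=k}^{k+N-1}l_i(z[\kappa],v[\kappa])+J_i^f(z[k+N])
\end{equation}
subject to $z[k]=x_i[k]$, $z[k+N]\in\calX_i^f$ and, for
$\kappa=k,\dots,k+N-1$,
\begin{gather}
z[\kappa+1]=f_i(z[\kappa],v[\kappa]),\qquad v[\kappa]\in\calU_i,\notag\\
z[\kappa]\in\calT_i[\kappa|k].\label{eq:tube}
\end{gather}
As in \cite{wiltz}, a feasible problem is understood to attain its minimum;
Remark~\ref{rem:subopt} shows that this is inessential. We denote the chosen
minimizer by $(x_i^*[\cdot|k],u_i^*[\cdot|k])$ and its cost by $J_i^*[k]$,
and we put $J^*[k]:=\sum_iJ_i^*[k]$.

The first assumption specifies which references the algorithm may choose. We
will prove that such references always exist.

\begin{assumption}\label{ass:ref}
For $\kappa=k,\dots,k+N-1$:

\noindent(A1.1) the family $(\calT_i[\kappa|k])_{i\in\calV}$ is safe;

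\noindent(A1.2) if $k>0$, then $x_i^*[\kappa|k-1]\in\calT_i[\kappa|k]$ for
all $i$.
\end{assumption}

\begin{assumption}\label{ass:term}
There are numbers $\alpha_i>1$ and feedbacks $k_i^{\aux}$ such that, for all
$i$ and $z\in\calX_i^f$:

\noindent(A2.1) the family $(\alpha_i\calX_i^f)_{i\in\calV}$ is safe;

\noindent(A2.2) $v:=k_i^{\aux}(z)\in\calU_i$;

\noindent(A2.3) $f_i(z,v)\in\calX_i^f$;

\noindent(A2.4) $l_i(z,v)+J_i^f(f_i(z,v))\le J_i^f(z)$.
\end{assumption}

\subsection{Distributed MPC Algorithm}\label{sub:alg}

Solutions of \eqref{eq:dyn} over $N$ steps, one per subsystem, are
\emph{initially feasible} if their inputs lie in $\calU_i$, they end in
$\calX_i^f$, and they satisfy \eqref{eq:con} strictly. Let $\calX_N^0$ be
the set of all $x_0$ that admit such solutions. With the communication steps
left out, the algorithm reads:
\begin{enumerate}
\item[1.1.] Fix $\calX_i^f$, $J_i^f$ and $k_i^{\aux}$, and let $k=0$.
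\item[1.2.] Choose initially feasible trajectories.
\item[1.3.] Use their states as $x_i^{\rf}[\cdot|0]$. Choose the sets
$\calC_i$ so that (A1.1) holds at $k=0$ and
\begin{equation}\label{eq:margin}
\calX_i^f\oplus\calC_i\subseteq\alpha_i\calX_i^f .
\end{equation}
\item[2.1.] Solve the local problems in parallel.
\item[2.2.] Apply $u_i[k]=u_i^*[k|k]$.
\item[2.3.] Choose any references $x_i^{\rf}[\cdot|k+1]$ that satisfy
Assumption~\ref{ass:ref} at time $k+1$.
\item[2.4.] Increase $k$ by one and return to step~2.1.
\end{enumerate}
An \emph{initialization} is an outcome of steps~1.2 and~1.3. An
\emph{initialization rule} assigns one to each $x_0\in\calX_N^0$, and so
makes $J^*[0]$ a function of $x_0$. Our proofs use \eqref{eq:margin} and
(A2.1) only through their consequence that
\begin{equation}\label{eq:safeterm}
(\calX_i^f\oplus\calC_i)_{i\in\calV}\ \text{is safe.}
\end{equation}

\subsection{Guarantees and Properties of the DMPC Algorithm}
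\label{sub:guarantees}

Parts (a) and (b) of the following theorem contain the feasibility and
convergence claims of \cite[Theorem~2]{wiltz}, with unchanged hypotheses.
Part (c) is its stability claim with the added condition \eqref{eq:small},
which cannot be dropped (Section~\ref{sec:examples}).

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass:term} hold.
\begin{enumerate}
\item[(a)] For every initialization, the algorithm is recursively feasible:
steps~2.1 and~2.3 can be carried out at all times, whatever permitted
choices were made before. Every run satisfies the input constraints
and~\eqref{eq:con}.
\item[(b)] Every run satisfies
\begin{equation}\label{eq:bound}
\lambda\sum_{k=0}^{\infty}
\bigl(\|x[k]-\xi\|^2+\|u[k]-u_\xi\|^2\bigr)\le J^*[0].
\end{equation}
In particular, $x[k]\to\xi$.
\item[(c)] The target $\xi$ is asymptotically stable on $\calX_N^0$ under
every initialization rule for which
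\begin{equation}\label{eq:small}
J^*[0]\to0\quad\text{as }x_0\to\xi .
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
A \emph{path} of subsystem $i$ is a solution $P=(z,v)$ of \eqref{eq:dyn}
over some number $T\ge0$ of steps that starts at $x_{0,i}$, has inputs in
$\calU_i$ and ends in $\calX_i^f$. Its cost is
\[
W(P):=\sum_{\kappa=0}^{T-1}l_i(z[\kappa],v[\kappa])+J_i^f(z[T]).
\]
Let $P^+$ be $P$ followed by one step with input $k_i^{\aux}(z[T])$. By
(A2.2)--(A2.4),
\begin{equation}\label{eq:prolong}
P^+\text{ is a path and }W(P^+)\le W(P).
\end{equation}
Call a path \emph{$k$-admissible} if it has $k+N$ steps, begins with the $k$
steps executed before time $k$, and satisfies \eqref{eq:tube}. On such
paths, $W$ differs from \eqref{eq:cost} by a constant, the cost of the past.
So step~2.1 selects a cheapest $k$-admissible path $P_k$.

\emph{Induction:} We treat all subsystems simultaneously. The initial
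trajectory is $0$-admissible because $0\in\calC_i$. Suppose that
Assumption~\ref{ass:ref} holds at time $k$ and that every subsystem has
found its $P_k$.

Step~2.3 is possible: keep the references for $k<\kappa<k+N$, and use the
endpoint of $P_k$ for $\kappa=k+N$. These tubes contain the corresponding
states of $P_k$. The old ones are safe by (A1.1), and the new ones by
\eqref{eq:safeterm}.

For any outcome of step~2.3, the path $P_k^+$ is $(k+1)$-admissible. Indeed,
step~2.2 executes the next step of $P_k$, and the states of $P_k^+$ at times
$k+1,\dots,k+N$ are those of $P_k$, which lie in the new tubes by (A1.2).
Hence $P_{k+1}$ exists, and
\begin{equation}\label{eq:mono}
W(P_{k+1})\le W(P_k^+)\le W(P_k).
\end{equation}
Since $u_i[k]\in\calU_i$ and $x_i[k]\in\calT_i[k|k]$, this proves (a).

\emph{Convergence and stability:} The path $P_k$ begins with the executed
steps and all costs are nonnegative, so
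\[
\sum_{\kappa=0}^{k-1}l_i(x_i[\kappa],u_i[\kappa])
\le W(P_k)\le W(P_0)=J_i^*[0].
\]
Summing over $i$ and letting $k\to\infty$ gives (b). For (c), choose
$\delta$ so that $\|x_0-\xi\|<\delta$ implies $J^*[0]<\lambda\varepsilon^2$.
Then \eqref{eq:bound} gives $\|x[k]-\xi\|<\varepsilon$ for all $k$.
\end{proof}

\begin{remark}\label{rem:subopt}
Optimality was used only for the first inequality in \eqref{eq:mono}. The
theorem therefore remains true if step~2.1 returns any admissible path that
satisfies this inequality, with $J_i^*[0]$ read as the cost of the path
returned at time $0$. Such a path exists even if the minimum is not
attained, since $P_k^+$ is one.
\end{remark}

\begin{remark}\label{rem:lyap}
The Lyapunov argument sketched in \cite{wiltz} needs a bound
$J^*[k]\le\gamma(\|x[k]-\xi\|)$ with $\gamma\in\mathcal K_\infty$ along all
runs. Its case $k=0$ already implies \eqref{eq:small}. If the bound holds
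for all $k$, our proof also yields the uniform convergence that a Lyapunov
theorem would give. Let $\|x_0-\xi\|\le r$ and $K\ge1$. By
\eqref{eq:bound}, some $k<K$ has
$\|x[k]-\xi\|^2\le\gamma(r)/(\lambda K)$. For $t\ge K$, cancel the first $k$
stage costs in $W(P_{t+1})\le W(P_k)$ and sum over $i$ to get
\[
\lambda\|x[t]-\xi\|^2\le J^*[k]
\le\gamma\bigl(\sqrt{\gamma(r)/(\lambda K)}\bigr).
\]
\end{remark}

Next we show how to meet \eqref{eq:small} and in which sense it is
necessary. Call the terminal sets and costs \emph{regular} if each
$\calX_i^f$ is a neighborhood of $\xi_i$ and $J_i^f(z)\to0$ as $z\to\xi_i$.
The design recommended in \cite{wiltz}, a quadratic terminal cost with one
of its sublevel sets, is regular.

\begin{proposition}\label{prop:small}
Let Assumption~\ref{ass:term} hold with regular terminal sets and costs.
\begin{enumerate}
\item[(a)] If $\xi\in\calX_N^0$, then the trajectories generated by the
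feedbacks $k_i^{\aux}$ are initially feasible for all $x_0$ near $\xi$. An
initialization rule satisfies \eqref{eq:small} if, for $x_0$ near $\xi$, it
uses these trajectories or others of no greater total cost.
\item[(b)] An initialization rule satisfies \eqref{eq:small} if and only if
\[
\sup_k\bigl(\|x[k]-\xi\|+\|u[k]-u_\xi\|\bigr)\to0\quad\text{as }x_0\to\xi,
\]
uniformly over all runs that steps~2.1--2.4 permit.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) For $x_0$ near $\xi$, the point $x_{0,i}$ is a path with zero steps. By
\eqref{eq:prolong}, all its prolongations cost at most $J_i^f(x_{0,i})$,
which tends to $0$. Their states therefore tend to $\xi_i$, uniformly in
time. Since $\xi\in\calX_N^0$, the constraints \eqref{eq:con} are strict at
$\xi$, and by continuity also nearby. This gives initial feasibility. The
initial trajectories are $0$-admissible, so
$J^*[0]\le\sum_iJ_i^f(x_{0,i})\to0$.

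(b) The ``only if'' part follows from \eqref{eq:bound}. For the converse,
take a run that never changes a reference, as in the proof of
Theorem~\ref{thm:main}. Then
$x_i[\kappa]\in\calT_i[\kappa|\kappa]=\calT_i[\kappa|0]$ for $\kappa<N$, and
$x_i[N]\in\calX_i^f$ if $x_0$ is near $\xi$. The first $N$ steps of the run
thus form a $0$-admissible path for each $i$. Its cost bounds $J_i^*[0]$
from above and tends to $0$ as $x_0\to\xi$.
\end{proof}

\begin{remark}
In \cite{wiltz}, the closed loop is written as
$x[k+1]=f(x[k],\mu_N(x[k]))$. Suppose that the applied input really is one
function $\mu_N$ of the state, whatever the initialization. Then all runs
from a given $x_0$ coincide. Under the hypotheses of
Proposition~\ref{prop:small}(a), they agree for $x_0$ near $\xi$ with the
run initialized by $k_i^{\aux}$, so $\xi$ is asymptotically stable under
every initialization rule. Example~\ref{ex:detour} shows that such a $\mu_N$
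need not exist.
\end{remark}

\subsection{Determination of Reference States}

Theorem~\ref{thm:main} holds for every implementation of step~2.3. For
completeness, we check that the update proposed in \cite{wiltz} is one. The
argument is a condensed form of that for \cite[Proposition~3]{wiltz}.

Let $k>0$. For $k\le\kappa\le k+N-2$, consider the old and the proposed
tube,
\[
\calO_i=\calT_i[\kappa|k-1],\qquad
\calS_i=x_i^*[\kappa|k-1]\oplus\calC_i .
\]
Subsystem $i$ switches to $\calS_i$ if $h_i\le0$ on $\calS_i$ and
$c_{ij}\le0$ on $\calS_i\times(\calS_j\cup\calO_j)$ for all $j\in\calN_i$.
Otherwise it keeps $\calO_i$. For $\kappa=k+N-1$, it uses the reference
$x_i^*[\kappa|k-1]$.

\begin{proposition}
If \eqref{eq:safeterm} holds and Assumption~\ref{ass:ref} holds at time
$k-1$, then this update satisfies Assumption~\ref{ass:ref} at time $k$.
\end{proposition}

\begin{proof}
The last tubes contain $x_i^*[k+N-1|k-1]$ and are safe by
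\eqref{eq:safeterm}. For the other $\kappa$, both $\calO_i$ and $\calS_i$
contain $x_i^*[\kappa|k-1]$, which gives (A1.2). Consider any one of the
constraints \eqref{eq:con}. If no subsystem involved in it switches, it
holds because $(\calO_i)_{i\in\calV}$ is safe. If one switches, then that
subsystem has tested the constraint, for both choices of the neighbor in the
coupled case. This gives (A1.1).
\end{proof}

\section{Examples}\label{sec:examples}

Both examples satisfy all hypotheses of \cite[Theorem~2]{wiltz} and violate
its stability claim. They consist of one scalar subsystem, whose index we
drop, with
\begin{gather*}
\xi=u_\xi=0,\qquad N=2,\qquad l(x,u)=x^2+2u^2,\\
h(x)=|x-1|-3,\qquad \calX^f=[-1,1].
\end{gather*}
The state constraint set is $[-2,4]$, so (A2.1) holds exactly for
$1<\alpha\le2$. We take $\alpha=2$. Networks with the same behavior are
obtained from copies joined by inactive coupled constraints.

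\begin{example}[The initialization matters]\label{ex:detour}
Let $f(x,u)=x+u$ and $\calU=[-3,3]$. The Riccati design gives $J^f(x)=2x^2$
and $k^{\aux}(x)=-x/2$. It is regular and satisfies
Assumption~\ref{ass:term}, with equality in (A2.4).

For $|x_0|\le1$, the states $(x_0,2,0)$ with inputs $(2-x_0,-2)$ are
initially feasible. Step~1.3 permits $\calC=[-1,1]$, and \eqref{eq:margin}
forces $\calC\subseteq[-1,1]$. For every permitted $\calC$, constraint
\eqref{eq:tube} at time $0$ therefore gives $x[1]\ge1$. This holds even for
$x_0=0$, so the target is not stable.

From $x_0=0$ with $\calC=[-1,1]$, the run is $0,1,\frac12,\frac14,\dots$,
and its total cost equals $J^*[0]=4$. With the zero initial trajectory, the
run stays at $0$. Hence neither the applied input nor the optimal cost is a
function of the state alone.
\end{example}

\begin{example}[The terminal cost matters]
Let $f(x,u)=2x+u$ and $\calU=\{0\}\cup\{u:\frac12\le|u|\le2\}$. Put
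$k^{\aux}(x)=0$ for $|x|<\frac14$ and $k^{\aux}(x)=-2x$ for
$\frac14\le|x|\le1$. This feedback keeps $\calX^f$ invariant and steers each
of its points to $0$ in finitely many steps. Let $J^f(x)$ be the sum of the
stage costs along the way. Then Assumption~\ref{ass:term} holds, and these
trajectories, with $\calC=[-1,1]$, provide initializations for all
$|x_0|\le1$.

Suppose that a trajectory with inputs in $\calU$ satisfies $|x[k]|<\frac16$
for all $k$. Then $|u[k]|=|x[k+1]-2x[k]|<\frac12$, so $u[k]=0$ and
$x[k]=2^kx_0$, which forces $x_0=0$. Thus no controller makes the target
stable, and Assumption~\ref{ass:term} alone does not give stability under
any initialization rule. Regularity fails here because
$J^f(x)\ge\frac1{16}$ for $x\ne0$.
\end{example}

\section{Conclusion}\label{sec:conclusion}

In the DMPC scheme of \cite{wiltz}, the cost of the path formed by the
executed past and the current prediction never increases. The induction that
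shows this proves recursive feasibility and convergence under the original
hypotheses. Lyapunov stability does not follow from those hypotheses, but it
holds when the first optimal cost vanishes as the initial state approaches
the target. With regular terminal sets and costs and a target in
$\calX_N^0$, this is achieved by initializing with the terminal controllers
near the target.

\end{document}
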